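# Sharp dimension-free iteration bounds for adaptive discretization in optimal experimental design with constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schmid, Seufert, Schwientek, Seidel and Küfer proved that their adaptive discretization algorithm for constrained experimental design stops at an $\varepsilon$-optimal design after finitely many iterations. We bound the number of iterations under the same hypotheses. For problems of bounded curvature with $m\ge2$ constraints, we determine its worst-case order, uniformly in the design space and the number of model parameters. The order is $\varepsilon^{-(m+3)/2}$ if arbitrary violators of the optimality condition are added, and $\varepsilon^{-(m+1)/2}$ if approximately worst violators are added. If, in the latter case, the Lagrange multiplier of least norm is used, the count drops to $\varepsilon^{-1-o(1)}$ for every fixed number of constraints. All three exponents are attained by D-optimal design problems with affine constraints.

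## 1 Introduction

Models in science and engineering are calibrated on experiments, and these experiments are expensive. Optimal experimental design therefore looks for the most informative plan among those that meet the given requirements on cost, time or yield [3, 6]. With finitely many requirements, this leads to the problem

$$
\min_{\xi\in\Xi(X)}\Psi_0(\xi)\quad\text{s.t.}\quad \Psi_i(\xi)\le0\ \ (i\in I_{\rm ineq}),\qquad \Psi_i(\xi)=0\ \ (i\in I_{\rm eq}). \tag{1.1}
$$

Here $\Xi(X)$ is the set of Borel probability measures on a compact design space $X$. The criterion $\Psi_0$ and the inequality constraints are convex, and the equality constraints are affine.

Algorithms of vertex-direction type for (1.1) go back to [3, 7, 11]. Building on the unconstrained methods of [13, 16], Schmid, Seufert, Schwientek, Seidel and Küfer [14] recently proposed an adaptive discretization algorithm. It computes a saddle point $(\xi^k,\lambda^k)$ of the problem restricted to a finite set $X^k$, and then enlarges $X^k$ by a point at which the optimality condition is approximately violated. Their main results are convergence for tolerance $\varepsilon=0$ and finite termination for $\varepsilon>0$ (Theorems 4.5 and 4.6 of [14]). Both are proved by compactness and give no iteration bound.

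Without constraints, an $O(1/k)$ rate is known [13]. Its proof uses that every added violator decreases the criterion by a definite amount. This fails for (1.1), because the constraints can force the new point to have weight zero. The design may then stay the same for many iterations while only the multiplier moves.

In the present paper, we count these iterations. Let $m\ge2$ be the number of constraints. Our first result is a quantitative form of both theorems of [14], with no additional hypothesis (Theorem 4.3). Under a curvature condition satisfied by the usual smooth criteria, it gives $O(\varepsilon^{-(m+3)/2})$ iterations for arbitrary violators and $O(\varepsilon^{-(m+1)/2})$ iterations for approximately worst violators.

Our second result removes $m$ from the latter exponent. The algorithm of [14] leaves the choice of the multiplier open. If the multiplier of least Euclidean norm is taken, then

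$$
\varepsilon^{-1}\exp\Big(c\sqrt{\log(1/\varepsilon)\log\log(1/\varepsilon)}\Big)
$$

iterations suffice (Theorem 4.6). In particular, this bound holds whenever the multipliers are unique. So the unconstrained rate is recovered up to a subpolynomial factor. Nonlinear constraints and discontinuous affine inequality constraints are covered, and the criterion need not depend on finitely many moments of the design.

Our third result is that none of the three exponents can be lowered (Theorem 5.2). In particular, no uniform $O(1/k)$ rate holds if the multipliers are arbitrary.

The bounds are dimension-free: their constants depend only on $m$, a bound on the sensitivity functions, a strict-feasibility margin and the curvature. Sharpness refers to the class of all problems with these data fixed. On an individual problem the algorithm can be much faster. We do not know whether the subpolynomial factor above is necessary.

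## 2 Setting and preliminaries

In this section, we fix the hypotheses and the constants entering our bounds, and we prove two counting lemmas. The space $\Xi(X)$ carries the weak topology. We write $|\cdot|$ for the Euclidean norm, $e_i$ for the canonical unit vectors and $\delta_x$ for point measures.

### 2.1 Standing conditions

The following condition collects Conditions 2.1, 2.3 and 3.3 of [14].

**Condition 2.1.** $X$ is a non-empty compact metric space, and $I=I_{\rm ineq}\cup I_{\rm eq}$ is a disjoint union of finite sets with $0\notin I$.

(i) $\Psi_i:\Xi(X)\to\mathbb R\cup\{\infty\}$ is convex and lower semicontinuous for $i\in\{0\}\cup I_{\rm ineq}$. For $i\in I_{\rm eq}$, it is real-valued, affine and continuous.

(ii) Each $\Psi_i$ has a sensitivity function $\psi_i:\operatorname{dom}\Psi_i\times X\to\mathbb R$, that is,
$$
\lim_{\alpha\searrow0}\frac{\Psi_i(\xi+\alpha(\eta-\xi))-\Psi_i(\xi)}{\alpha}=\int\psi_i(\xi,\cdot)\,d\eta\in\mathbb R\qquad(\xi\in\operatorname{dom}\Psi_i,\ \eta\in\Xi(X)).
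$$

(iii) $\psi_0$ is continuous. For $i\in I$, put $g_i(\xi,x):=\Psi_i(\xi)+\psi_i(\xi,x)$. For each $i\in I_{\rm ineq}$, either $\psi_i$ is continuous or $g_i$ is a bounded measurable function of $x$ alone.

(iv) $X^0\subset X$ is finite and carries a design $\eta^0$ with $\Psi_0(\eta^0)<\infty$, $\Psi_i(\eta^0)<0$ for $i\in I_{\rm ineq}$, and $\Psi_i(\eta^0)=0$ for $i\in I_{\rm eq}$. For every non-zero $\nu\in\mathbb R^{I_{\rm eq}}$, some $\eta\in\Xi(X^0)$ satisfies $\sum_{i\in I_{\rm eq}}\nu_i\Psi_i(\eta)<0$.

For $i\in I_{\rm eq}$, the function $g_i$ is continuous, depends on $x$ alone, and satisfies $\Psi_i(\xi)=\int g_i\,d\xi$ (Lemma 2.6 of [14]). Convexity and (ii) give

$$
\Psi_i(\eta)\ge\Psi_i(\xi)+\int\psi_i(\xi,\cdot)\,d\eta,\qquad \int\psi_i(\xi,\cdot)\,d\xi=0, \tag{2.1}
$$

and the inequality is an equality for $i\in I_{\rm eq}$.

We put $m:=\max\{|I|,2\}$ and regard vectors indexed by $I$, such as $g:=(g_i)_{i\in I}$, as elements of $\mathbb R^m$, appending zeros if necessary. Let $v^*$ be the optimal value of (1.1), and let

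$$
S:=\{\xi\in\Xi(X):\ \xi\text{ is feasible and }\Psi_0(\xi)\le\Psi_0(\eta^0)\}.
$$

This set is convex and compact. On $S$, every $\Psi_i$ is bounded above by definition and bounded below by lower semicontinuity. By (iii), we can thus fix $R\ge1$ with

$$
|\psi_0|\le R\quad\text{and}\quad|g_i|\le R\ \ (i\in I)\qquad\text{on }S\times X .
$$

By (iv) and the compactness of the unit sphere, we can also fix $\sigma>0$ with

$$
\Psi_i(\eta^0)\le-\sigma\ \ (i\in I_{\rm ineq}),\qquad \min_{x\in X^0}\sum_{i\in I_{\rm eq}}\nu_ig_i(x)\le-\sigma|\nu|_1\ \ (\nu\in\mathbb R^{I_{\rm eq}}). \tag{2.2}
$$

We set $A:=R(1+R/\sigma)^2$.

### 2.2 Uniform directional differentiability

For $\alpha\in(0,1]$, define

$$
\rho(\alpha):=\sup\Big\{\frac{\Psi_i(\xi+\alpha(\eta-\xi))-\Psi_i(\xi)}{\alpha}-\int\psi_i(\xi,\cdot)\,d\eta:\ i\in\{0\}\cup I,\ \xi\in S,\ \eta\in\Xi(X)\Big\}.
$$

By convexity, $\rho$ is non-decreasing with values in $[0,\infty]$.

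**Lemma 2.2.** *Under Condition 2.1, $\rho(\alpha)\to0$ as $\alpha\searrow0$.*

*Proof.* Fix $i$ and $\tau>0$, and write $\xi_t:=\xi+t(\eta-\xi)$ for $\xi\in S$ and $\eta\in\Xi(X)$. If $t>0$ and $\xi_t\in\operatorname{dom}\Psi_i$, then (2.1) at $\xi_t$ gives

$$
\frac{\Psi_i(\xi_t)-\Psi_i(\xi)}t-\int\psi_i(\xi,\cdot)\,d\eta\le\int\big(\psi_i(\xi_t,\cdot)-\psi_i(\xi,\cdot)\big)\,d(\eta-\xi). \tag{2.3}
$$

We claim that, for some $\alpha\in(0,1)$ independent of $\xi$ and $\eta$, the right-hand side is at most $\tau$ for all such $t\le\alpha$. If $g_i$ depends on $x$ alone, the integrand is constant and the integral vanishes. Otherwise $\psi_i$ is continuous. If the claim failed, there would be $\xi^n\in S$, $\eta^n$, $x^n$ and $t_n\to0$ with
$$|\psi_i(\xi^n_{t_n},x^n)-\psi_i(\xi^n,x^n)|\ge\tau/2 .$$
Along a subsequence, $x^n$ converges and $\xi^n$, $\xi^n_{t_n}$ have a common limit in $S$. This contradicts continuity and proves the claim.

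It remains to show that $\xi_\alpha\in\operatorname{dom}\Psi_i$. The numbers $t\in[0,\alpha]$ with $\xi_t\in\operatorname{dom}\Psi_i$ form an interval containing $0$. On it, $\Psi_i(\xi_t)$ is bounded above by (2.3). By lower semicontinuity, the interval contains its right endpoint $t^*$. If $t^*<\alpha$, Condition 2.1 (ii) at $\xi_{t^*}$ would extend the interval beyond $t^*$. So $t^*=\alpha$. As there are only finitely many $i$, the lemma follows. ∎

For explicit exponents, we use the curvature assumption familiar from Frank–Wolfe methods [8].

**Condition 2.3.** There is a $C\ge1$ with $\rho(\alpha)\le C\alpha$ for all $\alpha\in(0,1/C]$.

By the preceding proof, constraints whose $g_i$ depends on $x$ alone do not contribute to $\rho(\alpha)$ for $\alpha<1$. Suppose every other function has the form $\Psi_i(\xi)=\Phi_i(\int M_i\,d\xi)$, where $M_i$ is a continuous function into the symmetric matrices and $\Phi_i$ is convex with an open domain and a locally Lipschitz derivative there. The image of $S$ is a compact convex subset of that domain, so the derivative is Lipschitz on a convex neighborhood of this image. Taylor's formula then yields Condition 2.3. This covers the D- and the A-criterion, as objectives and as constraints.

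From now on, $c$ denotes positive constants that may change from line to line. They depend only on $m$ and $A$, and also on $C$ where Condition 2.3 is assumed.

### 2.3 Two counting lemmas

The first lemma bounds the length of a sequence of cuts that weaken over time. The classification by position minus normal in its proof is a variant of Dudley's argument for approximating convex bodies [5].

**Lemma 2.4.** *Let $\gamma\in(0,A]$, $D\ge0$, and let $J\subset\mathbb N_0$ be finite. For $k\in J$, let $\lambda^k,g^k\in[-A,A]^m$, and let $t_k\in[0,D]$ be non-decreasing in $k$. If*
$$
(\lambda^l-\lambda^k)\cdot g^k\ge\gamma-(t_l-t_k)\qquad(k,l\in J,\ k<l), \tag{2.4}
$$
*then $|J|\le c(1+D)\gamma^{-(m+1)/2}$.*

*Proof.* If $|g^k|_\infty\le\gamma/(4mA)$, then (2.4) forces $t_l-t_k\ge\gamma/2$ for all $l>k$. There are at most $1+2D/\gamma$ such indices, and we discard them.

We sort the remaining indices according to three data: the number $r\in\{2^{-j}A:j\in\mathbb N_0\}$ with $r/2<|g^k|_\infty\le r$, a coordinate of $g^k$ of maximal modulus, and the sign of that coordinate. Consider one such group. After permuting and reflecting coordinates, we can write
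$$g^k=|g^k|_\infty(1,n^k),\qquad\lambda^k=(a_k,b^k)$$
with $n^k,b^k\in\mathbb R^{m-1}$ and $|n^k|_\infty\le1$. With $\beta:=\gamma/r<4mA$, inequality (2.4) implies
$$
a_l-a_k+n^k\cdot(b^l-b^k)\ge\beta-2(t_l-t_k)/r .
$$

Cover $[-2A,2A]^{m-1}$ by at most $c\beta^{-(m-1)/2}$ balls of radius $\sqrt\beta$ with centers in this cube. Split the group into classes by assigning to $k$ a ball that contains $b^k-n^k$. For the class with center $z$, put $u_k:=a_k+|b^k-z|^2/2$. If $k<l$ belong to this class and $d:=b^l-b^k$, then
$$
u_l-u_k=a_l-a_k+n^k\cdot d+(b^k-n^k-z)\cdot d+\tfrac12|d|^2\ \ge\ \frac\beta2-\frac{2(t_l-t_k)}r .
$$
We sum over consecutive members of the class and use $|u_k|\le c$. It follows that the class has at most $1+cr/\gamma+4D/\gamma\le c(1+D)/\gamma$ members. The number of classes is at most
$$
c\sum_{j\ge0}(2^{-j}A/\gamma)^{(m-1)/2}\le c\gamma^{-(m-1)/2}.
$$
Multiplying the two bounds proves the lemma. ∎

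The second lemma concerns matrices close to a matrix of low rank. Its proof uses bases of maximal volume, known as barycentric spanners [1]. For integers $s\le k$, we write $[s,k]:=\{s,\dots,k\}$.

**Lemma 2.5.** *Let $n\in\mathbb N$, $M\ge1$ and $0<\kappa\le(10n)^{-2}$. Suppose that $B\in\mathbb R^{N\times N}$ has the following properties.*

*(i) $B_{ll}=1$ for all $l$, $B_{jl}\le0$ for $j<l$, and $B_{jl}\le2$ for $j>l$.*

*(ii) There are $a_j\in[-1,1]^n$ and $z_l\in[-M,M]^n$ with $|B_{jl}-a_j\cdot z_l|\le\kappa$ for all $j,l$.*

*(iii) For every $k\le N$, there is a $p\in[0,\infty)^k$ with $\sum_{j\le k}p_jB_{jl}>0$ for all $l\le k$.*

*Then, with a constant $c_n$ depending only on $n$,*
$$
\log N\le c_n\frac{\log(M/\kappa)\,\log\log(M/\kappa)}{\log(1/\kappa)} .
$$

*Proof.* A *frame* of $[s,k]$ is an $n$-tuple $(w_i)$ from $\{z_s,\dots,z_k,\kappa e_1,\dots,\kappa e_n\}$ whose determinant has maximal modulus. This modulus $V(s,k)$ lies between $\kappa^n$ and $(nM)^n$. Put $W:=n\log_2(nM/\kappa)$. By Cramer's rule, if $[s',k']\subset[s,k]$ and $(w_i)$ is a frame of $[s',k']$, then every $z_l$ with $l\in[s,k]$ can be written as

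$$
z_l=\sum_i\theta_iw_i\quad\text{with}\quad|\theta_i|\le V(s,k)/V(s',k'). \tag{2.5}
$$

Given an interval $J\subset[1,N]$ with first element $s$, we call $j\in J$ *tame in $J$* if $|a_j\cdot z_l|\le10n$ for all $l\in[s,j]$.

*Step 1: every interval has at most $T:=(W+1)(80n^2+1)^n$ tame elements.* Split $J$ into at most $W+1$ parts according to the value of $\lfloor\log_2(V(s,j)/\kappa^n)\rfloor$. Let $j_0$ be the first element of a part, and let $(w_i)$ be a frame of $[s,j_0]$. To each tame $j$ in this part we assign the point $(a_j\cdot w_i)_i\in[-10n,10n]^n$. For two such indices $j<l$, we have $(a_l-a_j)\cdot z_l\ge1-2\kappa\ge1/2$, and (2.5) holds with $|\theta_i|\le2$. So the two points have distance at least $1/(4n)$ in the maximum norm. There are at most $(80n^2+1)^n$ such points.

We now form a tree of intervals with root $[1,N]$. The children of an interval are the maximal non-empty intervals that remain after its tame elements are deleted. The next steps bound the depth of this tree.

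Let $J_0\supset\dots\supset J_r$ be a path from the root and put $s_t:=\min J_t$. Fix $k\in J_r$, take $p$ from (iii), and set $P(l):=\sum_{j=l}^kp_j$. Properties (i) and (iii) with $l=k$ give $p_k>0$, so all $P(l)$ are positive. They also give
$$\sum_{j\le k}p_j|B_{jl}|\le2\sum_{j\le k}p_j\max\{B_{jl},0\}\le4P(l)\qquad(l\le k).$$
By (ii), therefore,

$$
\sum_{j=s}^kp_j|a_j\cdot z_l|\le4P(l)+\kappa P(s)\qquad(s\le l\le k). \tag{2.6}
$$

Since $|a_j\cdot\kappa e_i|\le\kappa$, every frame $(w_i)$ of an interval $[s',k]$ with $s'\ge s$ satisfies

$$
\sum_{j=s}^kp_j\sum_i|a_j\cdot w_i|\le n\big(4P(s')+\kappa P(s)\big). \tag{2.7}
$$

*Step 2: $P(s_{t+1})\le P(s_t)/2$ for $t<r$.* Let $(w_i)$ be a frame of $[s_t,k]$. No $j\in[s_{t+1},k]$ is tame in $J_t$, so (2.5) gives $\sum_i|a_j\cdot w_i|>10n$ for these $j$. Inequality (2.7) with $s=s'=s_t$ now yields $10nP(s_{t+1})\le5nP(s_t)$.

*Step 3: if $t+21n\le r$, $s:=s_t$ and $s':=s_{t+21n}$, then $P(s')<\kappa P(s)$.* Suppose not, and consider the matrix
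$$U:=\big(p_j\,a_j\cdot z_l/P(l)\big)_{j,l\in[s,s'-1]} .$$
Its rank is at most $n$. By (2.6), its columns have $\ell^1$-norm at most $5$. So $U$ has at most $n$ non-zero eigenvalues, counted with multiplicity, each of modulus at most $5$. Hence $\operatorname{tr}U\le5n$. On the other hand, $a_l\cdot z_l\ge1/2$, and Step 2 gives
$$
\operatorname{tr}U\ge\frac12\sum_{l=s}^{s'-1}\frac{p_l}{P(l)}\ge\frac12\sum_{u=t}^{t+21n-1}\frac{P(s_u)-P(s_{u+1})}{P(s_u)}\ge\frac{21n}4 .
$$
This is a contradiction.

*Step 4: for $s,s'$ as in Step 3, $V(s,k)\ge\kappa^{-1/2}V(s',k)$.* Let $(w_i)$ be a frame of $[s',k]$. By Step 3, the right-hand side of (2.7) is at most $5n\kappa P(s)$. So some $j\in[s,k]$ satisfies $\sum_i|a_j\cdot w_i|\le5n\kappa$. By (2.5),
$$
\tfrac12\le a_j\cdot z_j\le5n\kappa\,V(s,k)/V(s',k).
$$
The claim follows because $10n\le\kappa^{-1/2}$.

*Step 5: conclusion.* Applying Step 4 repeatedly gives $\lfloor r/(21n)\rfloor\log_2(1/\kappa)\le2W$. So the tree has at most $21n\big(1+2W/\log_2(1/\kappa)\big)$ levels. Every index is deleted at some node. By Step 1, each node has at most $T$ deleted elements and at most $T+1$ children. Consequently,
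$$
N\le(T+1)^{21n(1+2W/\log_2(1/\kappa))},
$$
which implies the assertion. ∎

## 3 Adaptive discretization algorithm

In this section, we recall the algorithm of [14] and single out the classes of runs to be analyzed. For $Y\subset X$, let $\Xi_{\rm fin}(Y)$ be the set of designs on $Y$ at which all $\Psi_i$ are finite. Put $\Lambda:=[0,\infty)^{I_{\rm ineq}}\times\mathbb R^{I_{\rm eq}}$ and

$$
L(\xi,\lambda):=\Psi_0(\xi)+\sum_{i\in I}\lambda_i\Psi_i(\xi),\qquad \psi^L(\xi,\lambda,x):=\psi_0(\xi,x)+\sum_{i\in I}\lambda_i\psi_i(\xi,x).
$$

**Algorithm 3.1** (Algorithm 3.2 of [14]). Given are $X^0$, a tolerance $\varepsilon\ge0$ and tolerances $\underline\delta_k>0$. For $k=0,1,\dots$, do the following.

1. Find a saddle point $(\xi^k,\lambda^k)$ of $L$ on $\Xi_{\rm fin}(X^k)\times\Lambda$, and put $\varphi_k:=\psi^L(\xi^k,\lambda^k,\cdot)$.
2. Run any finite search for a point $x^k$ with $\varphi_k(x^k)<-\varepsilon$. If the search fails, find $x^k$ with $\varphi_k(x^k)\le\inf_X\varphi_k+\underline\delta_k$, and stop if $\varphi_k(x^k)-\underline\delta_k\ge-\varepsilon$.
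3. Set $X^{k+1}:=X^k\cup\{x^k\}$.

Let $K$ be the set of iteration indices of a run. For $k\in K$, we write

$$
v_k:=\Psi_0(\xi^k),\qquad h_k:=v_k-v^*,\qquad G_k:=-\varphi_k(x^k),\qquad E_k:=-\inf_X\varphi_k .
$$

Thus $h_k$ is the optimality error, $G_k$ is the violation at the added point, and $E_k$ is the worst violation.

Borrowing a term from [13], we call a run *strict* if the search in Step 2 is empty. Then $E_k\le G_k+\underline\delta_k$ for all $k$. The special algorithm of [14] consists of the strict runs with $\varepsilon=0$.

A run has *least-norm multipliers* if each $\lambda^k$ is the element of least Euclidean norm in

$$
\Lambda^k:=\{\lambda\in\Lambda:\ L(\eta,\lambda)\ge v_k\text{ for all }\eta\in\Xi_{\rm fin}(X^k)\}.
$$

This is the set of all $\lambda$ for which $(\xi^k,\lambda)$ is a saddle point in Step 1. It is the polyhedron of those $\lambda\in\Lambda$ with $\lambda_i\Psi_i(\xi^k)=0$ for all $i$ and $\psi^L(\xi^k,\lambda,\cdot)\ge0$ on $X^k$. So the selection costs one convex quadratic program in $|I|$ variables.

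### 3.1 Well-definedness and a priori bounds

We use the following facts from [14] (Lemmas 3.4 and 4.2 and Corollary 2.11). Under Condition 2.1, all steps of the algorithm can be carried out. The design $\xi^k$ solves (1.1) on $X^k$, so $\xi^k\in S$ and $(v_k)$ is non-increasing. Moreover,

$$
\lambda_i^k\Psi_i(\xi^k)=0\ \ (i\in I),\qquad\varphi_k\ge0\ \text{ on }X^k,\qquad0\le h_k\le E_k. \tag{3.1}
$$

In particular, a terminal iterate is $\varepsilon$-optimal, $L(\xi^k,\lambda^k)=v_k$, and

$$
\varphi_k(x)=\psi_0(\xi^k,x)+\lambda^k\cdot g(\xi^k,x). \tag{3.2}
$$

The next lemma is a quantitative form of the boundedness argument in Lemma 4.3 of [14].

**Lemma 3.2.** *Under Condition 2.1, the numbers $1+|\lambda^k|_1$, $G_k$, $E_k$ and $h_k$ are at most $A$ for all $k\in K$.*

*Proof.* Integrating (3.2) against $\eta^0$ and using (2.1), (2.2) and (3.1), we get $0\le R-\sigma|\lambda^k_{\rm ineq}|_1$. Next, we evaluate (3.2) at the point of $X^0$ that (2.2) provides for $\nu=\lambda^k_{\rm eq}$. This gives $0\le R+R^2/\sigma-\sigma|\lambda^k_{\rm eq}|_1$. Hence $1+|\lambda^k|_1\le(1+R/\sigma)^2$ and $|\varphi_k|\le A$. The assertions follow. ∎

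For a strict run and an accuracy $\tau>0$ with $\tau\ge\varepsilon$, let

$$
k(\tau):=\inf\{k\in K:\ G_k+\underline\delta_k\le\tau\}.
$$

This is the first iteration at which $\tau$-optimality is certified. We have $h_k\le\tau$ for all $k\in K$ with $k\ge k(\tau)$, and for $\varepsilon>0$ the run stops at $k(\varepsilon)$. All non-negative integers below $k(\tau)$ belong to $K$. If $\underline\delta_k\le\tau/2$ for $k\ge k_0$, then

$$
G_k\ge\max\{\tau/2,\ E_k/2\}\qquad(k_0\le k<k(\tau)). \tag{3.3}
$$

Indeed, for these $k$ we have $G_k>\tau-\underline\delta_k\ge\tau/2\ge\underline\delta_k$ and $E_k\le G_k+\underline\delta_k$.

### 3.2 Comparison with known results

The table lists iteration counts up to constant factors, for $|I|=m\ge2$ and $\underline\delta_k\le\varepsilon/2$, under Conditions 2.1 and 2.3.

| Runs of Algorithm 3.1 | Bound in [14] | Upper bound here | Lower bound here |
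|---|---|---|---|
| all | finite | $\varepsilon^{-(m+3)/2}$ | $\varepsilon^{-(m+3)/2}$ |
| strict | finite | $\varepsilon^{-(m+1)/2}$ | $\varepsilon^{-(m+1)/2}$ |
| strict, least-norm multipliers | finite | $\varepsilon^{-1-o(1)}$ | $\varepsilon^{-1}$ |

For $I=\emptyset$, strict runs are fully corrective Frank–Wolfe iterations, and the rate $O(1/k)$ is known [8, 13]. For finite $X$ and strongly convex criteria, [13] also proves a linear rate, whose constant depends on the pyramidal width of the set of information matrices.

With constraints, Algorithm 3.1 is an inner approximation method in the tradition of generalized linear programming [2, 4]. Its dual is a cutting-plane method. Oustry and Cerulli [12] prove an $O(1/k)$ rate for such methods with inexact separation, assuming a strongly convex objective. This assumption fails in the multiplier variables of (1.1).

Rates are also known for other constrained conditional gradient methods. The method of Lan, Romeijn and Zhou [10] uses $O(\varepsilon^{-2})$ linear minimizations and returns approximately feasible points. Vladarean, Doikov, Jaggi and Flammarion [15] obtain $O(\varepsilon^{-1})$ iterations for fully composite problems, using a stronger oracle that solves an entire linearized problem. The constants in these two results depend much more mildly on $m$ than ours. Algorithm 3.1, on the other hand, has exactly feasible iterates and needs at most one approximate minimization over $X$ per iteration.

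## 4 Convergence and termination results

In this section, we prove the upper bounds, first for arbitrary and then for least-norm multipliers.

### 4.1 Arbitrary multipliers

We test the saddle-point property at iteration $l$ with a Frank–Wolfe step taken at an earlier iteration $k$. This shows that a violator forces either the criterion or the multiplier to move.

**Lemma 4.1.** *Suppose that Condition 2.1 holds and $\rho(\alpha)<\infty$. Put $g^k:=g(\xi^k,x^k)$. Then, for $k<l$ in $K$,*
$$
(\lambda^l-\lambda^k)\cdot g^k\ge G_k-A\rho(\alpha)-\frac{v_k-v_l}\alpha .
$$

*Proof.* The design $\zeta:=\xi^k+\alpha(\delta_{x^k}-\xi^k)$ belongs to $\Xi_{\rm fin}(X^l)$. For $i\in I_{\rm ineq}$, the feasibility of $\xi^k$ gives
$$\Psi_i(\zeta)\le(1-\alpha)\Psi_i(\xi^k)+\alpha g_i^k+\alpha\rho(\alpha)\le\alpha g_i^k+\alpha\rho(\alpha).$$
For $i\in I_{\rm eq}$, we have $\Psi_i(\zeta)=\alpha g_i^k$. By Lemma 3.2,
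$$
v_l\le L(\zeta,\lambda^l)\le v_k+\alpha\big(\psi_0(\xi^k,x^k)+\lambda^l\cdot g^k+A\rho(\alpha)\big).
$$
Finally, $\psi_0(\xi^k,x^k)=-G_k-\lambda^k\cdot g^k$ by (3.2). ∎

**Lemma 4.2.** *Suppose that Condition 2.1 holds, and let $\alpha,\gamma\in(0,1]$ satisfy $\rho(\alpha)\le\gamma/(2A)$. Then, in every run,*

*(i) at most $c\,\alpha^{-1}\gamma^{-(m+1)/2}$ iterations satisfy $G_k\ge\gamma$;*

*(ii) at most $c(1+\gamma/\alpha)\gamma^{-(m+1)/2}$ iterations satisfy $G_k\ge\max\{\gamma,E_k/2\}$.*

*Proof.* Let $\beta\ge\gamma$, and let $J\ne\emptyset$ be a finite set of iterations with $G_k\ge\beta$ and $h_k\le\Delta$. By Lemmas 3.2 and 4.1, the hypotheses of Lemma 2.4 hold with $\beta/2$ in place of $\gamma$, with $t_k:=(\Delta-h_k)/\alpha$ and with $D:=\Delta/\alpha$. Therefore

$$
|J|\le c(1+\Delta/\alpha)\beta^{-(m+1)/2}. \tag{4.1}
$$

The choice $\beta=\gamma$, $\Delta=A$ proves (i). For (ii), sort the iterations by the integer $j\ge0$ with $2^j\gamma\le G_k<2^{j+1}\gamma$. In the $j$th group, $h_k\le E_k\le2^{j+2}\gamma$. By (4.1), the total number is at most
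$$
c\sum_{j\ge0}\big(1+2^{j+2}\gamma/\alpha\big)(2^j\gamma)^{-(m+1)/2}.
$$
Since $m\ge2$, this sum obeys the asserted bound. ∎

**Theorem 4.3.** *Suppose that Condition 2.1 holds, and let $\alpha\in(0,1]$ and $k_0\in\mathbb N_0$.*

*(i) Let $\gamma\in(0,1]$ be such that $\rho(\alpha)\le\gamma/(2A)$ and $\underline\delta_k\le\varepsilon-\gamma$ for $k\ge k_0$. Then every run stops at an $\varepsilon$-optimal design, and*
$$\max K\le k_0+c\,\alpha^{-1}\gamma^{-(m+1)/2}.$$

*(ii) Let $\tau\in(0,1]$ be such that $\tau\ge\varepsilon$, $\rho(\alpha)\le\tau/(4A)$ and $\underline\delta_k\le\tau/2$ for $k\ge k_0$. Then every strict run satisfies*
$$k(\tau)\le k_0+c(1+\tau/\alpha)\tau^{-(m+1)/2}.$$

*If Condition 2.3 holds as well, $\alpha$ can be chosen so that these bounds become*
$$
\max K\le k_0+c\gamma^{-(m+3)/2}\qquad\text{and}\qquad k(\tau)\le k_0+c\tau^{-(m+1)/2}.
$$

*Proof.* Every non-terminal iteration satisfies $G_k>\varepsilon-\underline\delta_k$. So (i) follows from Lemma 4.2 (i). Assertion (ii) follows from (3.3) and Lemma 4.2 (ii) with $\gamma=\tau/2$. Under Condition 2.3, take $\alpha=\gamma/(2AC)$ in (i) and $\alpha=\tau/(4AC)$ in (ii). ∎

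By Lemma 2.2, an admissible $\alpha$ always exists. Theorem 4.3 therefore contains both main theorems of [14]. If $\limsup_k\underline\delta_k<\varepsilon$, part (i) applies with suitable $\gamma$ and $k_0$ and gives finite termination. If $\varepsilon=0$ and $\underline\delta_k\to0$, part (ii) gives $h_k\searrow0$ for every infinite strict run. All accumulation points of $(\xi^k)$ are then optimal, because $S$ is compact and $\Psi_0$ is lower semicontinuous.

For a single constraint, the proofs can also be run with $m=1$. Each of the two dyadic sums then has only logarithmically many non-empty groups. So the bounds hold with $m=1$ up to logarithmic factors.

### 4.2 Least-norm multipliers

We will apply Lemma 2.5 to the matrix of the normalized violations $-\varphi_l(x^j)/G_l$. The next lemma provides its property (iii). It is the only place where the choice of the multipliers is used.

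**Lemma 4.4.** *Suppose that Condition 2.1 holds and the run has least-norm multipliers. Let $s\le k$ be in $K$, with $G_l>0$ for all $l\in[s,k]$. Then for every probability vector $(w_l)_{l\in[s,k]}$ there is a $j\in[s,k]$ with $\sum_lw_l\varphi_l(x^j)<0$.*

*Proof.* Suppose not. Each of these $\varphi_l$ is non-negative on $X^s$, so $\sum_lw_l\varphi_l\ge0$ on all of $X':=X^k\cup\{x^k\}$. Put $\bar\lambda:=\sum_lw_l\lambda^l$ and $\bar v:=\sum_lw_lv_l$. By (2.1),

$$
L(\eta,\bar\lambda)=\sum_lw_lL(\eta,\lambda^l)\ge\sum_lw_l\Big(v_l+\int\varphi_l\,d\eta\Big)\ge\bar v\qquad(\eta\in\Xi_{\rm fin}(X')). \tag{4.2}
$$

From now on, we consider only indices $l$ with $w_l>0$. Since $\xi^l$ is feasible, (4.2) gives $v_l\ge L(\xi^l,\bar\lambda)\ge\bar v$. As $\bar v$ is the average of these values, they all equal $\bar v$. So (4.2) shows that $\bar\lambda\in\Lambda^l$, whence $|\lambda^l|\le|\bar\lambda|$. It follows that
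$$\sum_lw_l|\lambda^l-\bar\lambda|^2=\sum_lw_l|\lambda^l|^2-|\bar\lambda|^2\le0,$$
that is, $\lambda^l=\bar\lambda$. Now (4.2) says that $\xi^l$ minimizes $L(\cdot,\lambda^l)$ on $\Xi_{\rm fin}(X')$. Differentiating in the direction $\delta_{x^l}-\xi^l$ gives $\varphi_l(x^l)\ge0$, contrary to $G_l>0$. ∎

The following lemma provides property (ii). While the criterion is nearly constant, the functions $\varphi_l$ stay close to a space of dimension at most $m+1$.

**Lemma 4.5.** *Suppose that Conditions 2.1 and 2.3 hold. Let $q\in\mathbb N$ and $\alpha:=2^{-q}\le1/C$. If $k\le l$ are in $K$ and $v_k-v_l\le\alpha^2$, then*
$$
\big|\varphi_l(x)-\psi_0(\xi^k,x)-\lambda^l\cdot g(\xi^k,x)\big|\le(q+4)AC\alpha\qquad(x\in X).
$$

*Proof.* Put $H:=AC$ and $F:=L(\cdot,\lambda^l)$. For $\xi,\zeta\in\Xi_{\rm fin}(X)$, define
$$
f(\zeta,x):=F(\zeta)+\psi^L(\zeta,\lambda^l,x),\qquad D(\xi,\zeta):=F(\xi)-\int f(\zeta,\cdot)\,d\xi .
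$$
By (2.1), $D\ge0$. By Condition 2.3 and Lemma 3.2, $D(\xi+\alpha(\eta-\xi),\xi)\le H\alpha^2$ for $\xi\in S$ and $\eta\in\Xi(X)$.

*Step 1: a one-sided estimate.* For $\xi,\zeta\in S$ and $\xi':=\xi+\alpha(\delta_x-\xi)$, we have
$$
0\le D(\xi',\zeta)=D(\xi',\xi)+(1-\alpha)D(\xi,\zeta)+\alpha\big(f(\xi,x)-f(\zeta,x)\big).
$$
Hence

$$
f(\zeta,x)-f(\xi,x)\le D(\xi,\zeta)/\alpha+H\alpha. \tag{4.3}
$$

Since $F(\xi^k)\le v_k$ and $\varphi_l\ge0$ on $X^k$,
$$D(\xi^k,\xi^l)=F(\xi^k)-v_l-\int\varphi_l\,d\xi^k\le\alpha^2 .$$
So (4.3) gives $f(\xi^l,x)-f(\xi^k,x)\le2H\alpha$.

*Step 2: the reverse estimate.* Let $\zeta_j:=\xi^k+2^{-j}(\xi^l-\xi^k)\in S$ for $0\le j\le q$. As $\zeta_{j+1}$ is the midpoint of $\zeta_j$ and $\xi^k$,
$$
D(\zeta_j,\zeta_{j+1})+D(\xi^k,\zeta_{j+1})=F(\zeta_j)+F(\xi^k)-2F(\zeta_{j+1})=D(\xi^k,\zeta_j)-2D(\zeta_{j+1},\zeta_j).
$$
Thus $D(\zeta_j,\zeta_{j+1})\le D(\xi^k,\zeta_j)-D(\xi^k,\zeta_{j+1})$, and summation yields $\sum_{j<q}D(\zeta_j,\zeta_{j+1})\le\alpha^2$. Also, $D(\zeta_q,\xi^k)\le H\alpha^2$ because $2^{-q}=\alpha$. Adding (4.3) along the chain $\zeta_0,\dots,\zeta_q,\xi^k$, we obtain
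$$
f(\xi^k,x)-f(\xi^l,x)\le\alpha+H\alpha+(q+1)H\alpha\le(q+3)H\alpha .
$$

The expression to be estimated equals $f(\xi^l,x)-f(\xi^k,x)+v_k-v_l$. Since $0\le v_k-v_l\le H\alpha$, the lemma follows. ∎

We abbreviate $\omega(t):=\sqrt{\log t\,\log\log t}$ for $t\ge3$.

**Theorem 4.6.** *Suppose that Conditions 2.1 and 2.3 hold. There are $c,\tau_0>0$, depending only on $m$, $A$ and $C$, with the following property. If $\tau\in(0,\tau_0]$, $\tau\ge\varepsilon$ and $\underline\delta_k\le\tau/2$ for $k\ge k_0$, then every strict run with least-norm multipliers satisfies*
$$
k(\tau)\le k_0+\tau^{-1}\exp\big(c\,\omega(1/\tau)\big).
$$

*Proof.* Put
$$n:=m+1,\qquad\gamma:=\tau/2,\qquad\mathcal L:=\log(1/\tau),\qquad\kappa:=\exp(-\omega(1/\tau)).$$
For $\tau_0$ small enough, $\tau\le\kappa\le(10n)^{-2}$. By Theorem 4.3, $k(\tau)$ is finite. We have to count the indices $k$ with $k_0\le k<k(\tau)$, all of which satisfy (3.3).

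*Step 1: splitting into blocks.* Stage $0$ consists of the indices with $h_k\le4\gamma$. For $r\ge1$, stage $r$ consists of those with $2^{r+1}\gamma<h_k\le2^{r+2}\gamma$. Fix a non-empty stage $r$ and put $\beta:=2^r\gamma$. By (3.1) and (3.3), we have $G_k\ge\beta$ and $h_k\le4\beta$ throughout the stage. In particular $\beta\le A$, so at most $c\mathcal L$ stages are non-empty.

Let $q$ be the least non-negative integer with
$$(q+4)AC\,2^{-q}\le\kappa\beta,$$
and let $\alpha:=2^{-q}$. From $\tau^2/2\le\kappa\beta\le A$ we get $1\le q\le c\mathcal L$ and $\alpha\le1/C$. The minimality of $q$ gives $\alpha\ge\kappa\beta/(c\mathcal L)$.

We split the stage into blocks according to the value of $\lfloor h_k/\alpha^2\rfloor$. Each block is an interval, because $(h_k)$ is monotone. The number of blocks in the stage is at most
$$
1+4\beta/\alpha^2\le c\mathcal L^2\kappa^{-2}\tau^{-1}.
$$

*Step 2: the length of a block.* Let $s$ be the first index of a block. For $j,l$ in the block, put $B_{jl}:=-\varphi_l(x^j)/G_l$. We verify the hypotheses of Lemma 2.5.

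We have $B_{ll}=1$, and $B_{jl}\le0$ for $j<l$ because $x^j\in X^l$. Moreover, $B_{jl}\le E_l/G_l\le2$ by (3.3). This is property (i).

By Lemma 4.5, the choice of $q$ and the bound $G_l\ge\beta$, property (ii) holds with
$$
a_j:=-\frac1A\big(\psi_0(\xi^s,x^j),\,g(\xi^s,x^j)\big),\qquad z_l:=\frac A{G_l}(1,\lambda^l),\qquad M:=\frac{A^2}\gamma .
$$

For property (iii), let $k$ belong to the block and let $w$ be a probability vector on $[s,k]$. Lemma 4.4, applied to weights proportional to $w_l/G_l$, shows that $\max_{j\in[s,k]}\sum_lB_{jl}w_l>0$. By compactness, the minimum over $w$ of this maximum is positive. The minimax theorem for matrix games now yields a probability vector $p$ on $[s,k]$ with $\sum_jp_jB_{jl}>0$ for all $l\in[s,k]$.

Since $\log(M/\kappa)\le c\mathcal L$, Lemma 2.5 bounds the logarithm of the block length by
$$c\,\frac{\mathcal L\log\mathcal L}{\omega(1/\tau)}=c\,\omega(1/\tau).$$

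Combining the two steps, we find
$$k(\tau)-k_0\le c\mathcal L^3\kappa^{-2}\tau^{-1}\exp\big(c\,\omega(1/\tau)\big).$$
The factor $c\mathcal L^3\kappa^{-2}$ can be absorbed into the exponential. ∎

**Corollary 4.7.** *Suppose that Conditions 2.1 and 2.3 hold, $\varepsilon=0$ and $\underline\delta_k\le1/(k+1)$. Then every strict run satisfies $h_k\le c\,k^{-2/(m+1)}$ for all $k\in K$ with $k\ge3$. With least-norm multipliers, it also satisfies*
$$
h_k\le k^{-1}\exp\big(c\,\omega(k)\big)=k^{-1+o(1)} .
$$

*Proof.* We may take $k_0=\lceil2/\tau\rceil$ in Theorems 4.3 and 4.6 and absorb this term into the bounds. Choose $\tau:=c_1k^{-2/(m+1)}$ or $\tau:=k^{-1}\exp(c_1\omega(k))$, respectively, with a sufficiently large constant $c_1$. If $\tau\le\tau_0$, the theorems give $k(\tau)\le k$ and hence $h_k\le\tau$. Otherwise, $h_k\le A\le A\tau/\tau_0$. ∎

## 5 Worst-case examples

In this section, we show that the three exponents are optimal for the D-criterion with affine constraints. The construction starts from an unconstrained run and precedes each of its iterations by many iterations in which only the multiplier changes.

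Let $m\ge2$, and split $I=\{1,\dots,m\}$ arbitrarily into $I_{\rm ineq}$ and $I_{\rm eq}$. Let $Y=\{y^0,\dots,y^T\}\subset\mathbb R^n$ with $|y^t|\le1/2$, and put
$$
X:=Y\times\{z\in\mathbb R^m:|z|\le1\},\qquad X^0:=\{y^0\}\times\{0,\pm e_1,\dots,\pm e_m\}.
$$
As one-point information matrix we take
$$
M(y,z):=\operatorname{diag}\big(1+y_1,\,1-y_1,\,\dots,\,1+y_n,\,1-y_n,\,1-|z|/2\big).
$$
It belongs to the linear multi-response model $\theta\mapsto M(y,z)^{1/2}\theta$ with unit error covariance. With $\bar y:=\int y\,d\xi$, $\bar r:=\int|z|\,d\xi$ and $\Gamma(y):=-\sum_j\log(1-y_j^2)$, the criterion and the constraints are
$$
\Psi_0(\xi):=-\log\det\int M\,d\xi=\Gamma(\bar y)-\log(1-\bar r/2),\qquad\Psi_i(\xi):=-\frac12\int z_i\,d\xi .
$$

Conditions 2.1 and 2.3 hold with

$$
R=C=3,\qquad\sigma=1/(2m+2), \tag{5.1}
$$

whatever $Y$ and $n$ are. Indeed, on the ball of radius $1/2$ we have $|\nabla\Gamma|\le4/3$, and the Hessian of $\Gamma$ has norm at most $40/9$. The first two derivatives of $r\mapsto-\log(1-r/2)$ are at most $1$ on $[0,1]$. This gives $R$ and $C$. For $\sigma$, let $\eta^0$ be uniform on the points $(y^0,0)$ and $(y^0,e_i)$ with $i\in I_{\rm ineq}$.

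Below, $c'$ denotes positive constants depending only on $m$.

**Lemma 5.1.** *Let $N\le T$. Suppose that for each $t\in[0,N-1]$ there is a $u^t\in\operatorname{conv}\{y^0,\dots,y^t\}$ such that $b_t(y):=\nabla\Gamma(u^t)\cdot(y-u^t)$ satisfies*
$$
b_t(y^j)=0\quad(j\le t),\qquad \beta_t:=-b_t(y^{t+1})\in(\varepsilon,1/2].
$$
*Then some run begins with phases $t=0,\dots,N-1$, where phase $t$ consists of at least $c'\beta_t^{-(m-1)/2}$ iterations with $v_k=\Gamma(u^t)$.*

*If also $b_t\ge-\beta_t$ on $Y$ for all these $t$, the run can be taken to be strict. In that case, there is also a strict run with least-norm multipliers and $v_t=\Gamma(u^t)$ for $t<N$.*

*Proof.* Let $\mathcal N_t$ be a maximal set of unit vectors in $[0,\infty)^m$ with mutual distances at least $2\sqrt{\beta_t}$. The balls of this radius around its elements cover the non-negative part of the sphere. So $|\mathcal N_t|\ge c'\beta_t^{-(m-1)/2}$.

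Throughout phase $t$, we take for $\xi^k$ a design on $\{y^0,\dots,y^t\}\times\{0\}$ with $\bar y=u^t$. We go through the elements $\nu$ of $\mathcal N_t$ in any order, followed by $\nu=0$, and choose
$$
\lambda^k:=\nu,\qquad x^k:=(y^{t+1},\nu).
$$
The last iteration of each phase adds $(y^{t+1},0)$, so $\xi^k$ is always supported in $X^k$. All constraint functions vanish at $\xi^k$, and
$$
\varphi_k(y,z)=b_t(y)+\tfrac12\big(|z|-\nu\cdot z\big).
$$

This function is non-negative at every point $(y^j,z)$ with $j\le t$. The other points of $X^k$ have the form $(y^{t+1},\nu')$, where $\nu'\in\mathcal N_t$ was used earlier in the phase. There the value is $-\beta_t+|\nu-\nu'|^2/4\ge0$ if $\nu\in\mathcal N_t$, and $-\beta_t+1/2\ge0$ if $\nu=0$. Thus $\varphi_k\ge0$ on $X^k$, and $(\xi^k,\lambda^k)$ is a saddle point by (2.1).

Since $\varphi_k(x^k)=-\beta_t<-\varepsilon$, the point $x^k$ is an admissible result of the search, and the algorithm does not stop. If $b_t\ge-\beta_t$ on $Y$, then $x^k$ is even an exact minimizer of $\varphi_k$, so it is admissible in a strict run. Keeping only the iterations with $\nu=0$ then gives a strict run whose multipliers are zero and hence of least norm. ∎

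**Theorem 5.2.** *Let $m\ge2$ and $0<\varepsilon\le1/100$, and let the tolerances $\underline\delta_k>0$ be arbitrary. For each of the following assertions, there is a D-optimal design problem with $m$ affine constraints and the constants (5.1) for which it holds.*

*(i) In some run, none of the first $c'\varepsilon^{-(m+3)/2}$ iterates is $\varepsilon$-optimal.*

*(ii) In some strict run, none of the first $c'\varepsilon^{-(m+1)/2}$ iterates is $\varepsilon$-optimal.*

*(iii) In some strict run with least-norm multipliers, none of the first $c'\varepsilon^{-1}$ iterates is $\varepsilon$-optimal.*

*Proof.* (i) Put $a:=2\varepsilon$, $n:=T:=\lfloor1/(16a^2)\rfloor$ and $N:=\lceil T/2\rceil$. Define
$$
u^t:=a\sum_{j=t+1}^Te_j\ \ (0\le t\le T),\qquad y^0:=u^0,\qquad y^t:=u^{t-1}-\tfrac14e_t\ \ (1\le t\le T).
$$
Then $|u^t|\le1/4$ and $|y^t|\le1/2$. Since $u^t=(1-4a)u^{t-1}+4a\,y^t$, the point $u^t$ lies in the convex hull of $y^0,\dots,y^t$.

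We have $\nabla\Gamma(u^t)=2u^t/(1-a^2)$. For $j\le t$, the vector $y^j-u^t$ is supported in the first $t$ coordinates, so $b_t(y^j)=0$. Furthermore,
$$\beta_t=\frac a{2(1-a^2)}\in(\varepsilon,2\varepsilon].$$
Lemma 5.1 yields a run whose first $N$ phases contain at least $c'N\varepsilon^{-(m-1)/2}\ge c'\varepsilon^{-(m+3)/2}$ iterations. Since $v^*\le\Gamma(u^T)=0$, these iterations satisfy
$$h_k\ge(T-t)a^2\ge Ta^2/2\ge1/64>\varepsilon .$$

(ii) and (iii). We use the standard simplex example for Frank–Wolfe methods [8, 9]. Put $N:=\lfloor1/(22\varepsilon)\rfloor$, $n:=4N$ and $T:=n-1$. Define
$$
y^t:=\tfrac14e_{t+1},\qquad u^t:=a_t(e_1+\dots+e_{t+1}),\qquad a_t:=\frac1{4(t+1)} .
$$
Thus $u^t$ is the mean of $y^0,\dots,y^t$. A direct computation gives $b_t(y^j)=0$ for $j\le t$ and $b_t(y^j)=-\beta_t$ for $j>t$, where
$$
\beta_t=\frac{a_t}{2(1-a_t^2)}\in\Big[\frac1{8(t+1)},\frac1{7(t+1)}\Big].
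$$
So all hypotheses of Lemma 5.1 hold, including the additional one. Moreover,
$$
\frac1{16(t+1)}\le\Gamma(u^t)\le\frac1{15(t+1)},\qquad v^*\le\Gamma(u^T)\le\frac1{60N}.
$$
In the phases $t<N$, we therefore have
$$h_k\ge\frac1{16N}-\frac1{60N}>\frac1{22N}\ge\varepsilon .$$
In the first strict run of Lemma 5.1, these phases contain at least $c'\sum_{t<N}(t+1)^{(m-1)/2}\ge c'\varepsilon^{-(m+1)/2}$ iterations. In the run with least-norm multipliers, they contain $N\ge c'/\varepsilon$ iterations. ∎
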